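# Constraint Manifolds without $C^1$: Non-Smoothable Constraint Sets and the Exceptional Dimension Four

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which manifolds can be constraint sets? When equality constraints are $C^1$ and their Jacobian has full row rank, only smoothable manifolds can. Hurwicz and Richter showed that Lagrange's multiplier rule holds for constraints that are merely differentiable. For compact manifolds without boundary, described locally by differentiable equations, we prove:

a) If the Jacobian need only have full row rank at each point, then every topological manifold occurs, up to homeomorphism.

b) If each local description must have one fixed maximal minor that vanishes nowhere, then every topological manifold of dimension $d\neq4$ still occurs. Indeed, such a manifold has an atlas with everywhere differentiable transition maps, unique up to a differentiable homeomorphism with differentiable inverse.

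c) In dimension four, both existence and uniqueness in (b) fail. A compact manifold with a differentiable atlas always has a Lipschitz atlas, and the obstructions of Donaldson and Sullivan apply.

The last section compares these results with earlier work on implicit functions and on structures for manifolds.

## I Introduction

The classical picture of an equality-constrained maximum has a level surface of the maximand touching a smooth constraint manifold. The picture is justified by the $C^1$ Implicit Function Theorem and by Whitney's theorem [21] that every $C^1$ manifold is smoothable.

Hurwicz and Richter [9] replaced the $C^1$ hypothesis of the multiplier rule by differentiability and local continuity. This admits new constraint *functions*. We ask whether it also admits new constraint *manifolds*, ones that are not even homeomorphic to a classical one.

Without $C^1$, the hypothesis on the Jacobian has two readings. One may require full row rank at every point, which we call the Rank Condition. Or one may require that, locally, the same minor is nonzero at every point, which we call the Minor Condition. The second is the hypothesis of the implicit function theorem in [9], imposed throughout a neighborhood, and it makes the implicit function unique.

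For $C^1$ constraints the two readings give the same sets. For differentiable constraints we find that the Rank Condition admits every compact topological manifold without boundary. The Minor Condition does so in every dimension except four, where it excludes some.

The proofs combine known theorems of geometric topology with two observations.

a) Differentiability at a point survives a change that vanishes to second order there. So a chart can be smoothed on an open set without harming what has been achieved on the complement, and no matching along the boundary is needed.

b) By Baire's theorem, a differentiable map is uniformly close to a linear one along some portion of any nonempty closed set. Together with Sullivan's deformation theory, this lets us approximate differentiable coordinate changes by bi-Lipschitz ones, even in dimension four.

The sections are arranged as follows.

II. Notation and Terminology.

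III. Constraint Manifolds. Defines the two conditions, relates them to atlases and to multipliers, and proves the Patching Lemma.

IV. The Minor Condition Is No Restriction outside Dimension Four.

V. The Rank Condition Is No Restriction in Any Dimension.

VI. The Minor Condition Is a Restriction in Dimension Four.

VII. Comparison of the Rank and Minor Conditions.

VIII. Appendix. States the four known theorems on which the proofs rest.

IX. Historical Comments and Comparisons.

## II Notation and Terminology

We use the maximum norm on Euclidean spaces. The closed ball of radius $r$ about $x$ is $B_r(x)$, and
$$N_r(A)=\{x:\operatorname{dist}(x,A)<r\}.$$
We write $\|u-\mathrm{id}\|$ for the supremum of $\|u(x)-x\|$ over the domain of $u$.

*Differentiable* means Fréchet differentiable, at every point unless a point is named. Derivatives need not be continuous or locally bounded. *Smooth* means $C^\infty$.

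A *manifold* is a second countable Hausdorff topological manifold without boundary, of dimension $d\geq1$. An *embedding* of one $d$-manifold in another is a continuous injection; it is open, by invariance of domain. A *chart* is an embedding of an open subset into $\mathbb R^d$. Convergence of maps means uniform convergence on compact sets. We use a standard consequence of degree theory:

> If embeddings $f_i$ of $V$ converge to an embedding $f$, then each compact subset of $f(V)$ lies in $f_i(V)$ for large $i$, and $f_i^{-1}\to f^{-1}$ uniformly on it. $\qquad(1)$

Two charts $\phi,\psi$ are *compatible at* $p$, written $\phi\sim_p\psi$, if $\psi\circ\phi^{-1}$ is differentiable at $\phi(p)$ with invertible derivative. This is an equivalence relation on charts around $p$. It is transitive by the Chain Rule. It is symmetric because, when a homeomorphism has an invertible derivative at a point, its inverse has one at the image point.

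A *differentiable atlas* is a family of charts covering the manifold, any two of them compatible at each common point. Equivalently, all its transition maps are differentiable. A manifold with such an atlas is a *D-manifold*. A *D-diffeomorphism* is a homeomorphism of D-manifolds that, in these charts, has an invertible derivative at every point.

An embedding is *LIP* if it is locally bi-Lipschitz. A *Lipschitz structure* is given by an atlas with LIP transition maps.

For $h:U\to\mathbb R^k$, with $U\subseteq\mathbb R^n$ open, the constraint set is $C(h)=\{u\in U:h(u)=0\}$. Following [9], we call $h$ *Lagrange regular at* $\bar u\in C(h)$ if, whenever $f$ is differentiable at $\bar u$ and $\bar u$ maximizes $f$ on $C(h)$, there is a $\mu\in\mathbb R^k$ with
$$f'(\bar u)+\mu^Th'(\bar u)=0.\tag{2}$$

## III Constraint Manifolds

### III.A The Rank Condition and the Minor Condition

Let $Z\subseteq\mathbb R^n$ and $1\leq d<n$. A *local description* of $Z$ in dimension $d$ is a differentiable map $h:U\to\mathbb R^{n-d}$, with $U$ open, such that $Z\cap U=C(h)$.

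**The Rank Condition.** $Z$ is covered by local descriptions for which $\operatorname{rank}h'(u)=n-d$ at every $u\in U$.

**The Minor Condition.** $Z$ is covered by local descriptions for each of which the variables can be partitioned as $u=(x,y)\in\mathbb R^d\times\mathbb R^{n-d}$ so that
$$\det h_y(u)\neq0\qquad\text{for all }u\in U.\tag{3}$$

The Minor Condition implies the Rank Condition. Both are stated locally, because redundant constraints are usually needed to describe a whole manifold, even a smooth one. Part (C) below gives a single global system.

**Proposition.**

A) A set satisfying the Minor Condition is locally the graph of a differentiable function of $d$ of the coordinates. The corresponding projections form a differentiable atlas.

B) Every compact D-manifold is D-diffeomorphic to a set satisfying the Minor Condition.

C) If a compact set $Z\subseteq\mathbb R^n$ satisfies the Rank Condition, then $Z=C(H)$ for a differentiable $H:\mathbb R^n\to\mathbb R^l$ that is Lagrange regular at every point of $Z$.

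**Proof.** (A) By (3), the map $(x,y)\mapsto(x,h(x,y))$ has an invertible derivative throughout $U$. By the Inversion Theorem (see the Appendix) it is a local homeomorphism, so its local inverses are differentiable. Hence $Z$ is locally a graph $y=\gamma(x)$ with $\gamma$ differentiable. Each transition map is a map $x\mapsto(x,\gamma(x))$ followed by a linear projection, so it is differentiable.

(B) Let $M$ be a compact D-manifold. Choose finitely many charts $\phi_a:U_a\to\mathbb R^d$ of its atlas, and functions $\rho_a$ that have compact support in $U_a$ and are smooth in the chart $\phi_a$. Arrange that the interiors $V_a$ of the sets $\{\rho_a=1\}$ cover $M$. Define
$$e=(\rho_1\phi_1,\rho_1,\ldots,\rho_m\phi_m,\rho_m):M\to\mathbb R^n,\qquad n=m(d+1).\tag{4}$$
The map $e$ is differentiable in every chart of the atlas. If $e(p)=e(q)$ and $p\in V_a$, then $\rho_a(q)=1$ and $\phi_a(q)=\phi_a(p)$, so $p=q$. Thus $e$ is a homeomorphism onto $Z=e(M)$.

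Let $x$ be the block of coordinates occupied by $\rho_a\phi_a$, and let $y$ be the remaining coordinates. The relatively open set $e(V_a)\subseteq Z$ is the graph of a differentiable function $\gamma$ on $\phi_a(V_a)$. Choose an open $U\subseteq\phi_a(V_a)\times\mathbb R^{n-d}$ with $Z\cap U=e(V_a)$. Then
$$h(x,y)=y-\gamma(x)\tag{5}$$
is a local description satisfying (3). Its projection chart is $\phi_a\circ e^{-1}$, so $e$ is a D-diffeomorphism.

(C) Cover $Z$ by finitely many local descriptions $h_a:U_a\to\mathbb R^{n-d}$ of full row rank. Take smooth $\beta_a\geq0$, with compact support in $U_a$, whose sum is $1$ on $Z$. Put
$$H=\Big(\beta_1h_1,\ \ldots,\ \beta_mh_m,\ 1-\sum_a\beta_a\Big).$$
Then $H$ vanishes on $Z$. Conversely, if $H(u)=0$, then some $\beta_a(u)\neq0$, so $h_a(u)=0$ and $u\in Z$.

Let $\bar u$ maximize $f$ on $Z$, with $f$ differentiable at $\bar u$, and choose $a$ with $\beta_a(\bar u)>0$. By [9, Theorem 1.C], equation (2) holds for $h_a$ and some $\mu$. Since $(\beta_ah_a)'(\bar u)=\beta_a(\bar u)h_a'(\bar u)$, we may use $\mu/\beta_a(\bar u)$ for the $a$-th block of $H$ and zero for the others. ∎

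### III.B The Patching Lemma

The positive results all come from the following lemma. It changes the compatibility class of a chart on an arbitrary open set and preserves that class at every other point, including the boundary points.

**Patching Lemma.** Let $d\neq4$, and let $\phi,\psi$ be charts defined on a manifold $B$ homeomorphic to $\mathbb R^d$. Let $W\subseteq B$ be open, and let $\varepsilon>0$. Then there is a homeomorphism $g$ of $\mathbb R^d$, with $\|g-\mathrm{id}\|\leq\varepsilon$, such that:
$$g\circ\psi\sim_p\phi\qquad\text{for all }p\in W;\tag{6a}$$
$$g(z)=z\ \text{ and }\ g'(z)=I\qquad\text{for all }z\notin\psi(W).\tag{6b}$$
In particular, $g\circ\psi\sim_p\psi$ for all $p\in B\setminus W$.

**Proof.** Write $O=\psi(W)$. The Approximation Theorem (see the Appendix) gives a homeomorphism $g$ of $O$ onto itself such that $g\circ\psi\circ\phi^{-1}$ is a smooth diffeomorphism on $\phi(W)$ and
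$$\|g(z)-z\|\leq\min\{\varepsilon,\ \operatorname{dist}(z,\mathbb R^d\setminus O)^2\}.$$
Here the distance to the empty set is $+\infty$. This gives (6a).

Extend $g$ by the identity. It is then a bijection of $\mathbb R^d$, and
$$\|g(z)-z\|\leq\|z-z_0\|^2\qquad\text{for all }z\in\mathbb R^d,\ z_0\notin O.$$
This proves (6b), and also continuity at the points outside $O$. By invariance of domain, $g$ is a homeomorphism. ∎

## IV The Minor Condition Is No Restriction outside Dimension Four

We prove that differentiable atlases exist, and that they can be prescribed piece by piece from unrelated charts. The second feature is used in Section V.

**Theorem 1.** (Existence.) Let $M$ be a manifold of dimension $d\neq4$. Let $K_1,K_2,\ldots$ be a locally finite cover of $M$ by closed sets, and let $\phi_a$ be any chart whose domain contains $K_a$. Write $a(p)$ for the least $a$ with $p\in K_a$. Then the charts $\psi$ satisfying
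$$\psi\sim_p\phi_{a(p)}\qquad\text{for every }p\text{ in the domain of }\psi\tag{7}$$
form a differentiable atlas.

In particular, every manifold of dimension $d\neq4$ has a differentiable atlas.

**Proof.** Two charts satisfying (7) are compatible at each common point, by transitivity. It remains to find such a chart around a given point $q$.

The set $J=\{a:q\in K_a\}$ is finite. By local finiteness, $q$ has an open neighborhood $B$, homeomorphic to $\mathbb R^d$, that lies in the domain of $\phi_a$ for $a\in J$ and misses $K_a$ for $a\notin J$.

Start with any chart $\psi$ on $B$, and take the indices $a\in J$ in increasing order. At step $a$, apply the Patching Lemma with
$$\phi=\phi_a,\qquad W=B\setminus\bigcup_{b<a}K_b,$$
and replace $\psi$ by $g\circ\psi$.

Let $p\in B$, so that $a(p)\in J$. At step $a(p)$ we have $p\in W$, and after that step $\psi\sim_p\phi_{a(p)}$. At every later step $p\notin W$, so the relation is preserved. The final chart satisfies (7). ∎

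Theorem 1 and the Proposition give:

**Corollary 1.** Every compact manifold of dimension $d\neq4$ is homeomorphic to a set $Z$ satisfying the Minor Condition. This $Z$ is the constraint set of finitely many differentiable equations that are Lagrange regular at every point of $Z$.

**Remark.** Corollary 1 applies to Kervaire's non-smoothable manifold [11], and to the non-triangulable compact manifolds that exist in every dimension $d\geq5$ [13]. No homeomorphic copy of these has local descriptions by $C^1$ constraints of full row rank.

The atlas in Theorem 1 depends on the charts $\phi_a$, but the resulting D-manifolds are all equivalent.

**Theorem 2.** (Uniqueness.) Let $f:M\to N$ be a homeomorphism of D-manifolds of dimension $d\neq4$. Fix a metric on $N$ and a continuous $\varepsilon:M\to(0,\infty)$. Then there is a D-diffeomorphism $F:M\to N$ with
$$\operatorname{dist}(F(p),f(p))\leq\varepsilon(p)\qquad\text{for all }p\in M.\tag{8}$$

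**Remark.** For example, Milnor's exotic $7$-spheres [14] are all D-diffeomorphic to the standard sphere.

**Proof.** Choose a locally finite sequence of open sets $B_a$ homeomorphic to $\mathbb R^d$, and compact sets $K_a\subseteq B_a$ covering $M$. Arrange that $\operatorname{cl}B_a$ is compact and lies in the domain of a chart $\phi_a$ of the atlas of $M$. Arrange also that $f(\operatorname{cl}B_a)$ lies in the domain $V_a$ of a chart $\chi_a$ of the atlas of $N$.

After decreasing $\varepsilon$, we may assume that every continuous $F$ satisfying (8) is proper, maps $\operatorname{cl}B_a$ into $V_a$ for each $a$, and maps each component of $M$ into the same component of $N$ as $f$ does.

Starting from $f_0=f$, we construct homeomorphisms $f_a:M\to N$ with $\operatorname{dist}(f_a,f_{a-1})\leq2^{-a}\varepsilon$. Apply the Patching Lemma on $B_a$ with
$$\phi=\phi_a,\qquad\psi=\chi_a\circ f_{a-1},\qquad W=W_a=B_a\setminus\bigcup_{b<a}K_b.$$
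The homeomorphism $\chi_a^{-1}\circ g\circ\chi_a$ of $V_a$ is the identity outside the compact set $f_{a-1}(\operatorname{cl}B_a)$. It therefore extends by the identity to a homeomorphism $G_a$ of $N$. Put $f_a=G_a\circ f_{a-1}$. The required estimate holds if the constant in the lemma is small enough.

Let $a(p)$ be the least $a$ with $p\in K_a$. By (6a), $f_{a(p)}$ has an invertible derivative at $p$. For $a>a(p)$ we have $p\notin W_a$, so by (6b) the same holds for $f_a$.

Since $f_a=f_{a-1}$ outside $B_a$, the sequence is eventually constant near each point. Its limit $F$ is therefore continuous and injective, satisfies (8), and has an invertible derivative everywhere. The image of $F$ is open, is closed because $F$ is proper, and meets every component of $N$. Hence $F$ is onto. ∎

## V The Rank Condition Is No Restriction in Any Dimension

A four-dimensional manifold can be cut out of a five-dimensional one by one more equation. The rank of the enlarged system is easy to control, although its individual minors are not.

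**Theorem 3.** Every compact manifold is homeomorphic to a set $Z$ satisfying the Rank Condition in its own dimension. This $Z$ is the constraint set of finitely many differentiable equations that are Lagrange regular at every point of $Z$.

**Proof.** By Corollary 1, we need only consider a compact manifold $X$ of dimension four.

Let $M=X\times S^1$, with angle $\theta$ on the circle. Apply Theorem 1 to $M$, taking each $\phi_a$ to be the product of a chart of $X$ with a branch of $\theta$. The function $\tau=\sin\theta$ is smooth in each $\phi_a$, with nonzero derivative where $\cos\theta\neq0$. By (7) and the Chain Rule, $\tau$ is differentiable in every chart of the resulting atlas, again with nonzero derivative where $\cos\theta\neq0$.

Embed $M$ in $\mathbb R^n$ by the map $e$ of (4), built from this atlas, and put $Z=e(X\times\{\theta=0\})$. Around a point of $Z$, take a description (5) of $e(M)$, and let $\psi$ be the chart of $M$ used to form it. Shrink $U$ so that $|\theta(\psi^{-1}(x))|<\pi/2$ for all $(x,y)\in U$. Then
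$$\tilde h(x,y)=\big(y-\gamma(x),\ \tau(\psi^{-1}(x))\big)$$
is a local description of $Z$. Its Jacobian
$$\begin{bmatrix}-\gamma'(x)&I\\(\tau\circ\psi^{-1})'(x)&0\end{bmatrix}$$
has rank $(n-5)+1=n-4$ throughout $U$. The last assertion follows from part (C) of the Proposition. ∎

## VI The Minor Condition Is a Restriction in Dimension Four

A differentiable coordinate change need not be locally Lipschitz, so the known obstructions do not apply to it directly. We show that it is nevertheless a local limit of LIP coordinate changes. The arguments hold in every dimension.

### VI.A Two Lemmas on Lipschitz Embeddings

Let $P$ be a $d$-manifold with a sequence of Lipschitz structures $\mathcal L_1,\mathcal L_2,\ldots$. Let $N$ be a $d$-manifold with one Lipschitz structure, and let $f:P\to N$ be an embedding.

We call $f$ *approximable near* a compact set $K$ if there is an open $V\supseteq K$ and there are embeddings $f_i:V\to N$, defined for large $i$, such that $f_i$ is LIP for $\mathcal L_i$ and $f_i\to f$ on $V$. When $P$ is a smooth manifold, every $\mathcal L_i$ is understood to be its usual Lipschitz structure. Varying structures are needed only for Theorem 5.A.

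**Lemma 1.** If $f$ is approximable near each point of a compact set $K$, then it is approximable near $K$.

**Proof.** The set $K$ is a finite union of compact sets near which $f$ is approximable, each mapped by $f$ into one chart of $N$. By induction, it suffices to treat $K=K'\cup K''$ with approximations $f_i'$ on $V'\supseteq K'$ and $f_i''$ on $V''\supseteq K''$, where $f(V'')$ lies in one chart. Identify the domain of that chart with an open subset of $\mathbb R^d$.

Choose compact neighborhoods $L'\subseteq V'$ of $K'$ and $L''\subseteq V''$ of $K''$. Choose a compact neighborhood $E$ of $f(L'\cap L'')$ and an open $O\supseteq E$ with compact closure in $f(V'\cap V'')$.

By (1), for large $i$ the maps $u_i=f_i'\circ(f_i'')^{-1}$ are LIP embeddings of $O$ in $\mathbb R^d$, and $\|u_i-\mathrm{id}\|\to0$. The Extension Theorem (see the Appendix) gives LIP homeomorphisms $u_i^*$ of $\mathbb R^d$ that equal $u_i$ on $E$, with $\|u_i^*-\mathrm{id}\|\to0$. For large $i$, define
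$$f_i=\begin{cases}f_i'&\text{on }\operatorname{int}L',\\ u_i^*\circ f_i''&\text{on }\operatorname{int}L''.\end{cases}$$
The formulas agree on the overlap once $f_i''(L'\cap L'')\subseteq E$. Each is a LIP embedding for $\mathcal L_i$, and $f_i\to f$.

Let $V\supseteq K$ be open with compact closure in $\operatorname{int}L'\cup\operatorname{int}L''$. We claim that $f_i$ is injective on $V$ for large $i$. Otherwise, along a subsequence, there are $p_i\neq q_i$ with $f_i(p_i)=f_i(q_i)$, $p_i\to p$ and $q_i\to q$. Then $f(p)=f(q)$, so $p=q$. Hence $p_i$ and $q_i$ eventually lie together in $\operatorname{int}L'$ or together in $\operatorname{int}L''$, where $f_i$ is injective. This is a contradiction. ∎

We also need a form of the Extension Theorem whose constant depends neither on the set nor on the scale.

**Lemma 2.** There is a $\delta\in(0,1)$, depending only on $d$, with the following property. Let $A\subseteq\mathbb R^d$ be compact, let $r>0$, and let $u:N_r(A)\to\mathbb R^d$ be a LIP embedding with $\|u-\mathrm{id}\|\leq\delta r$. Then there is a LIP homeomorphism $u^*$ of $\mathbb R^d$ with
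$$u^*=u\text{ on }A,\qquad\|u^*-\mathrm{id}\|\leq r.\tag{9}$$

**Proof.** By scaling, take $r=3$. Color the closed unit lattice cubes that meet $A$ by their positions modulo $4$, using colors $1,\ldots,m=4^d$. Let $A_j$ be the union of those cubes of color at most $j$, with $A_0=\emptyset$, and put $s_j=2^{-j-1}$.

Starting from $u_0=u$, we construct LIP homeomorphisms $G_j$ of $\mathbb R^d$ such that
$$u_j:=G_j^{-1}\circ u_{j-1}\ \text{ is the identity on }N_{s_j}(A_j).\tag{10}$$

Suppose $u_{j-1}$ is given, and write $s=s_j\leq1/4$. Thus $u_{j-1}$ is the identity on $N_{2s}(A_{j-1})$. For a cube $Q$ of color $j$, put $Q^+=\operatorname{cl}N_1(Q)$ and
$$K'=\operatorname{cl}N_s(Q),\qquad K''=\big(Q^+\cap\operatorname{cl}N_s(A_{j-1})\big)\cup\partial Q^+,$$
$$V'=N_{s/2}(K'),\qquad V''=N_{s/2}(K'').$$

No point of $N_{2s}(Q)$ is within $s/2$ of $\partial Q^+$. So $V''\cap N_{2s}(Q)$ lies in $N_{2s}(A_{j-1})$, and $u_{j-1}$ fixes it pointwise. If $\|u_{j-1}-\mathrm{id}\|<s/2$, then both $V'$ and $u_{j-1}(V')$ lie in $N_{2s}(Q)$. It follows that the map equal to $u_{j-1}$ on $V'$ and to the identity on $V''$ is well defined and injective. It is thus a LIP embedding of $V'\cup V''$.

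If $\|u_{j-1}-\mathrm{id}\|$ is small enough, the Extension Theorem gives a LIP homeomorphism $G_Q$ of $\mathbb R^d$ that equals $u_{j-1}$ on $K'$ and the identity on $K''$. It fixes $\partial Q^+$ pointwise, so it maps $Q^+$ onto itself.

The cubes $Q^+$ belonging to one color are disjoint. Let $G_j$ equal $G_Q$ on each of them and the identity elsewhere. Then $G_j$ is a LIP homeomorphism that equals $u_{j-1}$ on $N_s(A_j)$. This gives (10).

Up to translation, the pairs $(K'\cup K'',\,V'\cup V'')$ belong to a finite list depending only on $d$. Therefore $\|G_j-\mathrm{id}\|$ can be made to tend to $0$ with $\|u_{j-1}-\mathrm{id}\|$, uniformly in $A$. Also,
$$\|u_j-\mathrm{id}\|\leq\|G_j-\mathrm{id}\|+\|u_{j-1}-\mathrm{id}\|.$$
So for a sufficiently small $\delta$, depending only on $d$, all $m$ steps can be carried out with $\sum_j\|G_j-\mathrm{id}\|\leq3$. Then $u^*=G_1\circ\cdots\circ G_m$ satisfies (9). ∎

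### VI.B Differentiable Atlases Yield Lipschitz Atlases

**Theorem 4.** (Lipschitz approximation.) Let $U\subseteq\mathbb R^d$ be open. Let $f:U\to\mathbb R^d$ be an embedding with an invertible derivative at every point. Then $f$ is approximable near every compact subset of $U$.

In other words, near each compact set $f$ is a uniform limit of locally bi-Lipschitz embeddings.

**Remark.** For $d\neq4$ the conclusion holds for every embedding [19]. The new case is $d=4$.

**Proof.** Let $\Sigma$ be the set of points near which $f$ is not approximable. It is closed in $U$. By Lemma 1, it suffices to show that $\Sigma$ is empty. Suppose it is not. With $\delta$ as in Lemma 2, put
$$\eta=\delta/33.$$

a) *A portion of $\Sigma$ with a uniform estimate.* For an invertible rational matrix $T$ and an integer $m\geq1$, let $\Sigma_{T,m}$ consist of the $x\in\Sigma$ such that
$$\|T^{-1}(f(y)-f(x))-(y-x)\|\leq\eta\|y-x\|\quad\text{for all }y\in U\text{ with }\|y-x\|<1/m.$$
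These countably many sets are closed in $\Sigma$, since $f$ is continuous. They cover $\Sigma$, since $f$ has an invertible derivative at each point.

By Baire's theorem, one of them has an interior point $x_0$ relative to $\Sigma$. Choose $\rho>0$ with $8\rho<1/m$, $B_{4\rho}(x_0)\subseteq U$, and
$$S:=\Sigma\cap B_{4\rho}(x_0)\subseteq\Sigma_{T,m}.$$
The map $b(y)=T^{-1}f(y)-y$ then satisfies
$$\|b(y)-b(x)\|\leq\eta\|y-x\|\qquad\text{for }x\in S,\ y\in B_{4\rho}(x_0).\tag{11}$$

b) *Reduction to a map that fixes $S$.* Extend $b|_S$, one coordinate at a time, to an $\eta$-Lipschitz map $\bar b:\mathbb R^d\to\mathbb R^d$. Then $g=\mathrm{id}+\bar b$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$, and $g^{-1}$ is $2$-Lipschitz.

Write $\sigma(y)=\operatorname{dist}(y,S)$. Using (11) at a nearest point of $S$, we get $\|b(y)-\bar b(y)\|\leq2\eta\sigma(y)$ on $B_{4\rho}(x_0)$. Hence $w=g^{-1}\circ T^{-1}\circ f$ satisfies
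$$\|w(y)-y\|\leq4\eta\,\sigma(y)\qquad\text{for }y\in B_{4\rho}(x_0).\tag{12}$$
The maps $w$ and $f$ are approximable near the same points.

c) *Approximation away from $S$.* Let $0<r<\rho$. The compact set
$$K=\{y\in B_{3\rho}(x_0):\sigma(y)\geq r\}$$
misses $\Sigma$. By Lemma 1, there is a LIP embedding $v$ of a neighborhood of $K$ with
$$\|v(y)-w(y)\|\leq\eta r\qquad\text{for }y\in K.\tag{13}$$

d) *Extension across $S$.* Put
$$A=\{y\in B_{2\rho}(x_0):4r\leq\sigma(y)\leq7r\}.$$
Then $N_r(A)\subseteq K$, and $\sigma<8r$ on $N_r(A)$. By (12) and (13),
$$\|v(y)-y\|\leq33\eta r=\delta r\qquad\text{for }y\in N_r(A).$$
Lemma 2 gives a LIP homeomorphism $v^*$ of $\mathbb R^d$ with $v^*=v$ on $A$ and $\|v^*-\mathrm{id}\|\leq r$. On the interior of $B_{2\rho}(x_0)$, define
$$F_r(y)=\begin{cases}v(y)&\text{if }\sigma(y)>4r,\\ v^*(y)&\text{if }\sigma(y)<7r.\end{cases}\tag{14}$$
The formulas agree on the overlap, and each is a LIP embedding of an open set.

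e) *$F_r$ is injective.* We need only compare points $y,z$ with $\sigma(y)\geq7r$ and $\sigma(z)\leq4r$. For these, $\sigma(F_r(z))\leq5r$. On the other hand, (12) and (13) give
$$\sigma(F_r(y))\geq(1-4\eta)\sigma(y)-\eta r\geq7r-29\eta r>6r.$$
Thus $F_r(y)\neq F_r(z)$, and $F_r$ is a LIP embedding.

f) *Conclusion.* Where $\sigma>4r$ we have $\|F_r-w\|\leq\eta r$. Where $\sigma<7r$ we have $\|F_r-w\|\leq r+28\eta r<2r$. The domain of $F_r$ does not depend on $r$. Letting $r\to0$ shows that $w$, and hence $f$, is approximable near $x_0$. This contradicts $x_0\in\Sigma$. ∎

**Theorem 5.**

A) Every compact D-manifold has a Lipschitz structure.

B) If two compact smooth manifolds are D-diffeomorphic, then there is a LIP homeomorphism between them.

**Proof.** (A) Choose charts $\phi_a:U_a\to\mathbb R^d$ of the differentiable atlas, and compact sets $K_a\subseteq U_a$ covering the manifold, for $a=1,\ldots,m$. We prove the following by induction on $j$.

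> There are open sets $V_a$ with $K_a\subseteq V_a\subseteq U_a$, and charts $\phi_a^i:V_a\to\mathbb R^d$ converging to $\phi_a$ as $i\to\infty$, for $a\leq j$. For each large $i$, the transition maps among $\phi_1^i,\ldots,\phi_j^i$ are LIP. $\qquad(15)$

For $j=1$, take $\phi_1^i=\phi_1$. Suppose (15) holds for some $j<m$. Its charts define Lipschitz structures $\mathcal L_i$ on
$$P=U_{j+1}\cap(V_1\cup\cdots\cup V_j).$$

The embedding $\phi_{j+1}:P\to\mathbb R^d$ is approximable near each $p\in P$. To see this, let $p\in V_a$. By Theorem 4, near $\phi_a(p)$ the transition map $\phi_{j+1}\circ\phi_a^{-1}$ is a limit of LIP embeddings $t_i$. On a small fixed neighborhood of $p$, the embeddings $t_i\circ\phi_a^i$ are defined for large $i$, are LIP for $\mathcal L_i$, and converge to $\phi_{j+1}$.

Choose compact neighborhoods $L_a\subseteq V_a$ of $K_a$ for $a\leq j$, and $L_{j+1}\subseteq U_{j+1}$ of $K_{j+1}$. Put
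$$K=L_{j+1}\cap(L_1\cup\cdots\cup L_j).$$
Lemma 1 gives embeddings $f_i$ of a neighborhood of $K$ that are LIP for $\mathcal L_i$ and converge to $\phi_{j+1}$.

The embeddings $f_i\circ\phi_{j+1}^{-1}$ converge uniformly to the identity on a neighborhood of $\phi_{j+1}(K)$. The topological case of the Extension Theorem gives homeomorphisms $u_i^*$ of $\mathbb R^d$ with $\|u_i^*-\mathrm{id}\|\to0$ and
$$u_i^*\circ\phi_{j+1}=f_i\qquad\text{on }K.$$
Put $\phi_{j+1}^i=u_i^*\circ\phi_{j+1}$, and take $\operatorname{int}L_a$ as the new $V_a$ for $a\leq j+1$. The overlaps of the new chart with the earlier ones lie in $K$, where it is LIP for $\mathcal L_i$. So (15) holds for $j+1$.

When $j=m$, any one large $i$ gives a Lipschitz atlas.

(B) Let $f:M\to N$ be a D-diffeomorphism of compact smooth manifolds. By Theorem 4, applied in smooth charts, $f$ is approximable near each point. By Lemma 1, it is a uniform limit of LIP embeddings $f_i:M\to N$. The image of $f_i$ is open and closed, and for large $i$ it meets every component of $N$. So $f_i$ is onto. ∎

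Combining Theorem 5 with part (A) of the Proposition and the Donaldson–Sullivan Theorem (see the Appendix), we obtain:

**Corollary 2.** (Dimension four.)

A) Some compact $4$-manifold has no differentiable atlas. It is not homeomorphic to any set satisfying the Minor Condition, in any number of variables.

B) There are compact smooth $4$-manifolds that are homeomorphic but not D-diffeomorphic.

Thus the hypothesis $d\neq4$ cannot be removed from Theorem 1, Corollary 1, or Theorem 2.

## VII Comparison of the Rank and Minor Conditions

The table shows which compact $d$-manifolds occur, up to homeomorphism. The first row is classical.

| Local descriptions | $d\neq4$ | $d=4$ |
|---|---|---|
| $C^1$, either condition | the smoothable ones | the smoothable ones |
| differentiable, Minor Condition | all | every smoothable one, and only those with a Lipschitz structure |
| differentiable, Rank Condition | all | all |

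Both conditions guarantee Lagrange multipliers. They differ over whether the constraints can be eliminated by substitution. Under the Minor Condition, each constrained problem is locally an unconstrained problem in $d$ of the variables. Under the Rank Condition, elimination can fail even when the constraint is topologically as simple as possible and every differentiable change of variables is allowed.

**Corollary 3.** There is a differentiable real function $h$ on a neighborhood of $0\in\mathbb R^5$, with $h(0)=0$ and nowhere vanishing gradient, such that:

i) $h$ is one of the coordinates of a continuous chart around $0$;

ii) no D-diffeomorphism from a neighborhood of $0$ onto an open subset of $\mathbb R^5$ carries $C(h)$, near $0$, onto an open piece of a hyperplane.

**Proof.** Take $X$ as in Corollary 2.A, and form $M=X\times S^1$ and $\tau$ as in the proof of Theorem 3. Suppose that $X\times\{\theta=0\}$ could be flattened, near each of its points, by a D-diffeomorphism from an open subset of $M$ to an open subset of $\mathbb R^5$. The restrictions of these maps would form a differentiable atlas on $X$, which is impossible.

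So flattening fails at some point $p$. Let $\psi$ be a chart of the atlas of $M$ with $\psi(p)=0$, and take $h=\tau\circ\psi^{-1}$ near $0$. This gives (ii). For (i), use a chart of $X$ together with $\tau$. ∎

We do not determine exactly which compact $4$-manifolds satisfy the Minor Condition. The only undecided ones would be those that have a Lipschitz structure but no smooth structure, and we know of no example of such a manifold.

## VIII Appendix

The following known results are used without proof.

**Inversion Theorem.** Let $U\subseteq\mathbb R^n$ be open. If $\Phi:U\to\mathbb R^n$ has an invertible derivative at every point, then $\Phi$ is a local homeomorphism.

See Radulescu and Radulescu [17] and Saint Raymond [18]. The result also follows from Černavskiĭ's work on discrete open maps [1].

**Approximation Theorem.** Let $d\neq4$, and let $\phi,\psi$ be charts defined on a manifold $B$ homeomorphic to $\mathbb R^d$. Let $W\subseteq B$ be open, and let $\varepsilon$ be a positive continuous function on $\psi(W)$. Then there is a homeomorphism $g$ of $\psi(W)$ onto itself, with $\|g(z)-z\|<\varepsilon(z)$, such that $g\circ\psi\circ\phi^{-1}:\phi(W)\to\psi(W)$ is a smooth diffeomorphism.

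For $d\leq3$, every homeomorphism of smooth manifolds can be approximated in this way, by Moise [15] and Munkres [16, §6].

For $d\geq5$, the statement combines two theorems of Kirby and Siebenmann [12]. Since $B$ is contractible, their classification theorem (Essay IV, §10) shows that the smooth structures induced by $\phi$ and $\psi$ are concordant. That is, they are the two ends of a smooth structure on $B\times[0,1]$. This concordance restricts to $W\times[0,1]$. By their Concordance Implies Isotopy Theorem (Essay I, Theorem 4.1), the two structures on $W$ are related by a diffeomorphism within any prescribed positive continuous distance of the identity.

**Extension Theorem.** Let $d\geq1$, let $K\subseteq V\subseteq\mathbb R^d$ with $K$ compact and $V$ open, and let $\varepsilon>0$. There is a $\delta>0$ such that every embedding $u:V\to\mathbb R^d$ with $\|u-\mathrm{id}\|\leq\delta$ agrees on $K$ with a homeomorphism $u^*$ of $\mathbb R^d$ satisfying $\|u^*-\mathrm{id}\|\leq\varepsilon$. If $u$ is LIP, then $u^*$ can be chosen LIP.

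The topological case is due to Černavskiĭ [2] and to Edwards and Kirby [4]. The LIP case is due to Sullivan [19], with a detailed treatment by Tukia and Väisälä [20, §3]. It includes $d=4$, and $\delta$ does not depend on the Lipschitz constants of $u$.

These sources state the result as a deformation. It takes $u$ to a nearby embedding $u_1$ that is the identity on $K$ and equals $u$ outside a compact subset of $V$. The map $u^*$ is $u\circ u_1^{-1}$, extended by the identity.

**Donaldson–Sullivan Theorem** [3, Theorems 1 and 2]. Some compact topological $4$-manifolds have no quasiconformal structure, and hence no Lipschitz structure. There are compact smooth $4$-manifolds that are homeomorphic but not quasiconformally equivalent, and hence not LIP homeomorphic.

## IX Historical Comments and Comparisons

**Constraints without $C^1$.** Halkin [6] proved an implicit function theorem and a multiplier rule without continuous differentiability. Hurwicz and Richter developed such results in [8] and [9]. Our Rank Condition imposes their equality-problem Jacobian Criterion at every point of a neighborhood. Our Minor Condition does the same with hypothesis (158c) of [9], for one fixed partition of the variables. The use of local descriptions follows their discussion of removable constraints.

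Elekes [5] studied level sets of differentiable functions of two variables with nonvanishing gradient, and showed that they may branch at a discrete set of points. So the Rank Condition does not force a constraint set to be a manifold, and elimination can fail for that reason alone. In Corollary 3 there is no such topological defect. For smooth constraints, Hector and Peralta-Salas [7] study which submanifolds are fibers of a single submersion. Jongen, Jonker and Twilt [10] treat the manifold structure of smooth feasible sets.

**Structures on manifolds.** Whitney [21] showed that a $C^1$ atlas can be replaced by a smooth one. Milnor [14] and Kervaire [11] showed that smooth structures can fail to be unique and can fail to exist.

The closest predecessors of our results concern Lipschitz and quasiconformal atlases. Sullivan [19] proved their existence and uniqueness for $d\neq4$, and Donaldson and Sullivan [3] showed that both fail for $d=4$. Theorems 1 and 2 and Corollary 2 establish the same pattern for differentiable atlases. We are not aware of an earlier statement of these results.

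Neither class of coordinate changes contains the other. A bi-Lipschitz map need only be differentiable almost everywhere, which is not enough at a given maximizer. A D-diffeomorphism can have locally unbounded derivative and locally unbounded distortion.

**Methods.** The deep topological input is entirely that of the Appendix. The gluing in Lemma 1 and the cube-by-cube argument in Lemma 2 adapt standard uses of deformation theorems, as in [4] and [20]. Applying Baire's theorem to the closed set on which a conclusion fails is a classical device in differentiation theory, and Saint Raymond [18] uses Baire category for local inversion. The steps added here are the pointwise patching of charts in Sections III–V, and the proof in Theorem 4 that Lipschitz approximability extends across a portion of any closed exceptional set.
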